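# The Price of Inherent Bellman Error in Offline Reinforcement Learning with Convex Function Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitted value iteration succeeds with any function class of small inherent Bellman error $\varepsilon$, provided that the data cover every policy. We ask what remains of this guarantee when the data cover a single policy. It was known that finite-dimensional linear spaces lose $\sqrt\varepsilon$, and that learning with arbitrary classes is impossible.

We show that learning is possible with every symmetric convex class of vanishing Rademacher complexity, and in polynomial time with kernel classes. The price, however, is exponential in the horizon $H$. The optimal suboptimality is $\varepsilon^{\Theta(1/H)}$, and the exponent is exactly $1/H$ when polynomial factors in the dimension are allowed. Under exact Bellman completeness, the optimal rate for kernel classes with $n$ samples is $n^{-\Theta(1/H)}$. In discounted MDPs it is $\exp(-\Theta(\sqrt{\log n}))$. Horizon-independent exponents return whenever the transitions satisfy an interpolation inequality. Without symmetry, learning is impossible already for $H=2$.

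## 1 Introduction

In *offline reinforcement learning (RL)*, a learner receives transitions logged from a Markov decision process (MDP) and must choose a policy without further interaction. The classical guarantee for this problem concerns fitted value iteration [MS08, CJ19], and it has two hypotheses. The function class must have small *inherent Bellman error* $\varepsilon$, meaning that it is nearly closed under the Bellman optimality operator. The data must also cover every policy. The suboptimality is then linear in $\varepsilon$ and polynomial in the horizon, whatever the shape of the class.

The second hypothesis is rarely realistic. Pessimistic algorithms replace it with *single-policy coverage*: they compete with any policy that the data happen to cover [JYW21, XCJ+21, ZWB21]. Their analyses pay for this by strengthening the first hypothesis, usually to closure under the backups of a whole family of policies.

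**Function approximation and misspecification.** Two results bear on whether this strengthening is needed. Golowich and Moitra [GM24a] showed that it is unnecessary when the class consists of all bounded functions in a $d$-dimensional linear space. They also showed that the cost of inherent Bellman error is then $\sqrt\varepsilon$. Liu, Snyder and Wei [LSW26] gave a class of four functions, with $\varepsilon=0$, for which learning is impossible.

Between these cases lie the classes used in regularized regression: kernel balls, $\ell_1$ balls, Sobolev balls, and convex hulls of networks. We ask: *for such classes, does low inherent Bellman error suffice under single-policy coverage, and at what price?*

### 1.1 Main results

Call a function class a *ball* if it is compact, convex and symmetric about $0$. Let $A$ be the number of actions, $\mathfrak r_n$ the Rademacher complexity, and $J(\pi)$ the value of $\pi$. Let $\mathcal C(\pi)$ be the natural extension of the coverage parameter of [ZWB21, GM24a]. Formal definitions are in Section 2.

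**Theorem 1.1** (Informal version of Theorems 4.1 and 4.2). *Suppose that the classes are balls with inherent Bellman error $\varepsilon$. There is an algorithm whose output $\hat\pi$ satisfies, for every $\pi^\star$,*
$$J(\pi^\star)-J(\hat\pi)\le \mathrm{poly}(H,\log A)\,(1+\mathcal C(\pi^\star))\Big(\varepsilon^{\frac1{2H-1}}+\mathfrak r_n^{\frac1{2H}}+n^{-\frac14}\Big).$$
*In dimension $d$, the first term improves to $\mathrm{poly}(d)\,\varepsilon^{1/H}$. For kernel classes, a polynomial-time algorithm attains exponents $\Omega(1/H)$ with no dependence on the dimension.*

These exponents cannot be improved by more than a constant factor.

**Theorem 1.2** (Informal version of Theorem 5.1). *Let the classes be Euclidean unit balls of linear functions, and let the data be $n$ trajectories of $\pi^\star$ itself. In dimension $2H+2$, every algorithm has worst-case suboptimality $\Omega(H^{-3/2}\varepsilon^{1/H})$, however large $n$ is. In unrestricted dimension with $\varepsilon=0$, it has worst-case suboptimality $\Omega(H^{-3/2}n^{-1/(2H)})$.*

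Thus an inherent Bellman error of $2^{-H}$ can cost $1/\mathrm{poly}(H)$. Likewise, an exactly complete kernel class requires $(1/\Delta)^{\Theta(H)}$ samples to reach a small accuracy $\Delta$. Neither effect occurs when all policies are covered. For a fixed discount factor, the cost is $\exp(-\Theta(\sqrt{\log(1/\varepsilon)}))$, which exceeds every power of $\varepsilon$ (Corollary 6.1).

The next result treats optimal comparators. It also shows that the hypotheses of Theorem 1.1 are needed.

**Theorem 1.3** (Informal version of Theorem 5.3). *Let $\varepsilon=0$ and let the data come from an optimal policy. Constant accuracy can require more than $2^H$ samples with balls. If symmetry is dropped, or if $A$ is unrestricted, no sample size suffices even for $H=2$.*

Finally, we identify a condition that removes the exponential cost. Assumption 2.1 has a parameter $\kappa\in[0,1]$ measuring how much the transitions smooth value functions. Low inherent Bellman error alone gives $\kappa=1$, while the setting of [GM24a] has $\kappa=0$. We prove Theorems 1.1 and 1.2 for all $\kappa$. Up to polynomial factors in the dimension, the horizon and a norm bound, the cost of inherent Bellman error is exactly
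$$\varepsilon^{1/p},\qquad p=2+\kappa+\kappa^2+\dots+\kappa^{H-2}.$$
The square root of [GM24a] is one endpoint of this formula. For every fixed $\kappa<1$, kernel classes are learnable with polynomial time and samples.

**Relation to prior work.** Earlier guarantees under partial coverage that use only optimal value functions and allow nonlinear classes need an action gap, a regularized objective, or a curved decision boundary [CJ22, UKLS23, LSW26]. We need none of these. The exponential lower bounds of [WFK21, Zan21] and the lower bound of [FKSX22] rely on a failure of completeness. The class in the lower bound of [LSW26] is complete but not convex. Online RL under linear Bellman completeness is treated in [GM24b, Fan26].

Some gaps remain. In the dimension-free setting our upper and lower exponents differ by a constant factor, which is at most two when $\kappa=1$. The algorithm for general balls is not computationally efficient. In the setting of [GM24a], our dependence on $n$ is weaker than theirs.

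### 1.2 Overview of techniques

**Proof idea of the upper bound.** Golowich and Moitra evaluate a policy by differentiating a Gaussian smoothing of the optimality backup, which costs powers of the dimension. We use a one-sided difference instead. If $\pi$ is greedy for a function $S$, then for every $g$,
$$\max_a S(x,a)-\max_a (S-g)(x,a)\le g(x,\pi).$$
The left side is a difference of maxima, so its backup lies near a dilate of the class. The inequality holds at every state, so it yields valid lower bounds even where there are no data.

The inequality must be nearly tight only along the comparator. To arrange this, we perturb $S$ by a random signed sum of candidate critics, which makes the average slack telescope. A fixed-point argument then matches the law of the perturbation to the law of the worst critics. The norm of the critic grows by a factor at each step, and this produces the exponent $\Theta(1/H)$.

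**Proof idea of the lower bound.** This growth is unavoidable. As in [FKSX22, LSW26], a large set of states hides which action stays within the data. Once outside the data, the learner can either pay a loss proportional to $q$ immediately or postpone it by one step. Postponing changes Bellman backups by only a $q$ fraction of the corresponding change one step later. The hidden first decision therefore affects backups by about $q^H$, although it costs about $q$.

**Organization of the paper.** Section 2 gives definitions and Section 3 proves the structural lemmas. Section 4 contains the algorithms, Section 5 the lower bounds, and Section 6 the discounted case.

## 2 Preliminaries

An MDP has horizon $H\ge2$, finite layers of states $\mathcal X_1,\dots,\mathcal X_H$, and $A\ge2$ actions. It has transitions $P_h$, deterministic rewards $r_h\in[-1,1]$, and a known initial distribution $d_1$. The sizes of the layers never enter our upper bounds. We write $Q_h^\pi$ for the action values of $\pi$ and $J(\pi)$ for its expected return. We also write
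$$f^\vee(x)=\max_a f(x,a),\qquad f(x,\pi)=\mathbb E_{a\sim\pi(x)}f(x,a),\qquad P_hV(x,a)=\mathbb E_{x'\sim P_h(x,a)}V(x').$$
All functions at step $H+1$ are zero. The letter $c$ denotes absolute constants.

### 2.1 Inherent Bellman error

The learner is given classes $\mathcal F_h$ of $[-1,1]$-valued functions of the state and action at step $h$. Their *inherent Bellman error* is
$$\max_h\ \sup_{f\in\mathcal F_{h+1}}\ \inf_{g\in\mathcal F_h}\|g-r_h-P_hf^\vee\|_\infty .$$
A ball $\mathcal F_h$ defines the norm $\|g\|_h=\min\{t\ge0:g\in t\mathcal F_h\}$ on its span. A *kernel class* is a ball of the form $\{g_\theta=\langle\theta,\phi_h\rangle:\|\theta\|_2\le1\}$, with features $\|\phi_h\|_2\le1$ of any dimension. Let
$$\mathcal V_h=\mathrm{conv}\{\pm f^\vee:f\in\mathcal F_h\}.$$

**Assumption 2.1** (parameters $\kappa\in[0,1]$, $B\ge1$, $\varepsilon\ge0$). Each $\mathcal F_h$ is a ball, and $r_h$ is within sup-distance $\varepsilon$ of $B\mathcal F_h$. For $h<H$ and $V\in\mathcal V_{h+1}$, there is $g$ with
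$$\|g-P_hV\|_\infty\le\varepsilon,\qquad \|g\|_h\le B\|V\|_\infty^{1-\kappa}.$$

For $\kappa<1$ this is an interpolation inequality. For example, it holds for Lipschitz classes if $P_h$ maps $\kappa$-Hölder functions boundedly to Lipschitz functions.

**Lemma 2.2.** *Balls with inherent Bellman error $\varepsilon$ satisfy Assumption 2.1 with parameters $(1,2,2\varepsilon)$. If each $\mathcal F_h$ contains every $[-1,1]$-valued function in its span, as in [GM24a], they satisfy it with $(0,2,2\varepsilon)$.*

*Proof.* Taking $f=0$ shows that $r_h$ is within $\varepsilon$ of $\mathcal F_h$. By subtraction, each $P_hf^\vee$ is within $2\varepsilon$ of $2\mathcal F_h$. This property passes to symmetric convex combinations, proving the first claim.

In the second case $\|\cdot\|_h=\|\cdot\|_\infty$. If $\|V\|_\infty\le2\varepsilon$, take $g=0$. Otherwise the approximant has norm at most $\|V\|_\infty+2\varepsilon\le2\|V\|_\infty$. ∎

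Define $s_0=0$, $s_{m+1}=1+\kappa s_m$, and
$$p=1+s_{H-1}.$$
Then $p=2$ for $\kappa=0$, and $p=s_H=H$ for $\kappa=1$. In general, $p/2\le s_H\le p\le 1+1/(1-\kappa)$.

### 2.2 The offline learning problem

For each $h$, the learner receives $n$ independent tuples $(x,a,r_h(x,a),x')$ with $(x,a)\sim\mu_h$ and $x'\sim P_h(x,a)$. Data from different steps may be dependent. We write $\hat{\mathbb E}$ for empirical averages and $\|\cdot\|_{\mu_h}$ for the $L_2(\mu_h)$ norm.

**Definition 2.3** (Coverage parameter). Let $\mathcal C_h(\pi)$ be the least $C$ such that $|\mathbb E^\pi g(x_h,a_h)|\le C\|g\|_{\mu_h}$ for all $g\in\mathrm{span}\,\mathcal F_h$. Put $\mathcal C(\pi)=\sum_h\mathcal C_h(\pi)$.

For linear classes this is the population version of the parameter in [GM24a]. Also, $\mathcal C_h(\pi)^2$ is at most the largest density ratio between the step-$h$ occupancy of $\pi$ and $\mu_h$.

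The Rademacher complexity of a class is $\mathbb E\sup_u|\frac1n\sum_i\xi_iu(z_i)|$, for data points $z_i$ and random signs $\xi_i$. Let $\mathfrak r_n>0$ bound it, under the data distributions, for every $\mathcal F_h$ and every $\{f^\vee:f\in\mathcal F_{h+1}\}$. It then bounds the complexity of $\mathcal V_{h+1}$ as well. Kernel classes have $\mathfrak r_n=O(\sqrt{A/n})$ by vector contraction [Mau16]. Our algorithms know $\kappa,B,\varepsilon$ and $\mathfrak r_n$.

We use the following standard consequence of symmetrization and contraction [BM02]. If a class is bounded by $b$ and has Rademacher complexity at most $\rho$, then with probability $1-\delta$,
$$\sup_u|\hat{\mathbb E}u^2-\mathbb Eu^2|\le c\big(b\rho+b^2\sqrt{\log(2/\delta)/n}\big).\tag{1}$$

We also use the following telescoping identity, valid for any functions $g_h,V_h$ and any policy $\pi^\star$:
$$\mathbb E_{d_1}V_1-J(\pi^\star)=\sum_h\mathbb E^{\pi^\star}[V_h(x_h)-g_h(x_h,a_h)]+\sum_h\mathbb E^{\pi^\star}[(g_h-r_h-P_hV_{h+1})(x_h,a_h)].\tag{2}$$

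## 3 Low Inherent Bellman Error: Structural Properties

Let $S$ be a random function of the state and action. Its *greedy rule* $\pi_S$ draws $S$ and plays a maximizer, with fixed tie-breaking. Define
$$V_S^-[g]=\mathbb E[S^\vee-(S-g)^\vee],\qquad V_S^+[g]=\mathbb E[(S+g)^\vee-S^\vee].$$

**Lemma 3.1.** *At every state $x$,*
$$V_S^-[g](x)\le g(x,\pi_S)\le V_S^+[g](x),\qquad |V_S^\pm[g](x)|\le\max_a|g(x,a)|.$$

*Proof.* If $a$ maximizes $S(x,\cdot)$, then $(S\pm g)^\vee(x)\ge S^\vee(x)\pm g(x,a)$. The second claim holds because the maximum is 1-Lipschitz in the sup norm. ∎

The next lemma is the main structural result. Its first case does not depend on the size of the class.

**Lemma 3.2.** *Let $\mathcal G$ be a compact, convex, symmetric set of functions bounded by $2H$, and let $\eta\in(0,1]$. Put $\Gamma=80\eta^{-2}\log A$. If $\mathcal G$ spans at most $d$ dimensions, one may instead put $\Gamma=2d^2/\eta$.*

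*Every distribution $\nu$ on $\mathcal G$ has a decision rule $\pi^\nu$ and a map $g\mapsto V^\nu[g]$ on $\mathcal G$ such that:*

1. *$V^\nu[g]\le g(\cdot,\pi^\nu)$ and $\|V^\nu[g]\|_\infty\le\|g\|_\infty$.*
2. *$V^\nu[g]\in\Gamma\cdot\mathrm{conv}\{\pm f^\vee:f\in\mathcal G\}$.*
3. *$\mathbb E_{g\sim\nu}[g(x,a)-V^\nu[g](x)]\le2H\eta$ for all $x,a$.*

*Moreover, $V^\nu[g]$ is jointly continuous in $(\nu,g)$, with the weak topology on $\nu$.*

*Proof.* Let $\bar g\in\mathcal G$ be the mean of $\nu$.

*General case.* Let $m=\lceil18\eta^{-2}\log A\rceil$. Draw independent $g_1,\dots,g_m\sim\nu$ and independent signs $\xi_i$, and set
$$Z_j=\sum_{i\le j}\xi_ig_i,\qquad S_j=m\bar g+Z_j.$$
Let $S=S_j$ for an independent uniform $j\in\{0,\dots,m-1\}$. Take $\pi^\nu=\pi_S$ and $V^\nu=V_S^-$.

Item 1 is Lemma 3.1. Both $S$ and $S-g$ lie in $2m\mathcal G$, and $4m\le\Gamma$, which gives item 2. Continuity holds because $V^\nu[g]$ integrates a continuous function against a power of $\nu$.

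For item 3, Massart's finite-class inequality gives $\mathbb EZ_j^\vee\le b:=2H\sqrt{2m\log A}$ for all $j\le m$. For a fresh $g\sim\nu$ and a random sign, $S_j\pm g$ has the law of $S_{j+1}$. Therefore
$$\mathbb E_{g\sim\nu}\big[V_S^+[g]-V_S^-[g]\big]=\frac2m\sum_{j<m}\mathbb E[S_{j+1}^\vee-S_j^\vee]=\frac2m\,\mathbb E[S_m^\vee-S_0^\vee]\le\frac{2b}m .$$
Comparing the greedy action with $a$, and using $\mathbb EZ_j(x,a)=0$, gives $\bar g(x,\pi_S)\ge\bar g(x,a)-b/m$. Lemma 3.1 gives $\mathbb E_{g\sim\nu}V_S^+[g]\ge\bar g(\cdot,\pi_S)$. Hence the quantity in item 3 is at most $3b/m\le2H\eta$.

*Finite-dimensional case.* This is a version of the differentiation argument of [GM24a]. Choose a basis $u_i\in\mathcal G$ of the span with maximal absolute determinant. By Cramer's rule, each $g\in\mathcal G$ equals $\sum_i\alpha_iu_i$ with $|\alpha_i|\le1$.

Let $\sigma=\eta/d$ and $S=\bar g+\sum_i\xi_iu_i\in2\mathcal G$, where the $\xi_i$ are independent and uniform on $[-\sigma,\sigma]$. Take $\pi^\nu=\pi_S$ and $V^\nu[g]=g(\cdot,\pi_S)$, so that item 1 is immediate.

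As a function of $\xi_i$, the value $S^\vee(x)$ is piecewise linear. Its slope is the value of $u_i$ at the greedy action. Thus
$$u_i(\cdot,\pi_S)=\frac1{2\sigma}\,\mathbb E\big[S^\vee|_{\xi_i=\sigma}-S^\vee|_{\xi_i=-\sigma}\big].$$
Summing with weights $\alpha_i$ gives item 2 and continuity. The perturbation has mean zero and sup norm at most $2H\eta$, which gives item 3. ∎

We now choose radii that absorb the factor $\Gamma$. Given $\Gamma\ge1$, set
$$N_h=(3BH\Gamma)^{s_{H-h+1}},\qquad R_h=N_h/\Gamma=3BH\,N_{h+1}^\kappa,$$
$$N=N_2=(3BH\Gamma)^{p-1},\qquad R=3BHN,\qquad \zeta=2N\varepsilon.$$
Note that $N_{h+1}\le N$ and $R_h\le R$ for all $h\ge 1$. Define the critic classes
$$\mathcal G_h=\{g:\ \|g\|_h\le R_h,\ \|g\|_\infty\le2(H-h+1)\}.$$

**Lemma 3.3.** *Suppose that Assumption 2.1 holds and $\zeta\le1$.*

1. *For each $V\in N_{h+1}\mathcal V_{h+1}$, there is a function $U_hV$ with $\|U_hV\|_h\le R$ and $\|U_hV-r_h-P_hV\|_\infty\le\zeta$. If $\|V\|_\infty\le2(H-h)$, then $U_hV\in\mathcal G_h$.*
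2. *Let $\pi$ be a Markov policy. Let maps $V_h[\cdot]:\mathcal G_h\to N_h\mathcal V_h$ satisfy $V_h[g]\le g(\cdot,\pi_h)$ and $\|V_h[g]\|_\infty\le\|g\|_\infty$. Define the ideal critic by $g_h^\circ=U_hV_{h+1}[g_{h+1}^\circ]$. Then $g^\circ_h\in\mathcal G_h$ for all $h$, and $g_1^\circ\le Q_1^\pi+H\zeta$.*

*Proof.* Apply Assumption 2.1 to $V/N_{h+1}$, rescale, and add the approximant of $r_h$. The error is at most $(1+N_{h+1})\varepsilon\le\zeta$, and the norm is at most
$$B+BN_{h+1}^\kappa\|V\|_\infty^{1-\kappa}.$$
This is at most $R$ because $\|V\|_\infty\le N_{h+1}$. If $\|V\|_\infty\le2(H-h)$, it is at most $R_h$, and the sup norm is at most $1+2(H-h)+\zeta$. This proves item 1.

Item 2 follows by backward induction from $g_h^\circ\le r_h+P_h[g^\circ_{h+1}(\cdot,\pi_{h+1})]+\zeta$. ∎

## 4 The offline algorithms

Throughout this section, $\iota=(\log(2H/\delta)/n)^{1/4}$.

**Theorem 4.1.** *Under Assumption 2.1, Algorithm 1 returns a Markov policy $\hat\pi$ such that, with probability $1-\delta$, every policy $\pi^\star$ satisfies*
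$$J(\pi^\star)-J(\hat\pi)\le\mathrm{poly}(B,H,\log A)\,(1+\mathcal C(\pi^\star))\Big(\varepsilon^{\frac1{2p-1}}+\mathfrak r_n^{\frac1{2p}}+\iota\Big).$$
*If each class spans at most $d$ dimensions, the algorithm can instead guarantee*
$$J(\pi^\star)-J(\hat\pi)\le\mathrm{poly}(B,H,d)\,(1+\mathcal C(\pi^\star))\Big(\varepsilon^{\frac1p}+\mathfrak r_n^{\frac1{p+1}}+\iota\Big).$$

**Theorem 4.2.** *For kernel classes satisfying Assumption 2.1, Algorithm 2 returns a mixture $\hat\pi$ of Markov policies such that, with probability $1-\delta$, every $\pi^\star$ satisfies*
$$J(\pi^\star)-J(\hat\pi)\le\mathrm{poly}(B,H,A)\,(1+\mathcal C(\pi^\star))\,(\varepsilon+\iota)^{\frac1{2p+1}}.$$
*It uses $\mathrm{poly}(n,A,H,B,\log(1/\delta))$ time and inner products between features.*

### 4.1 General balls

The algorithm follows the pessimism principle of [XCJ+21], with $V^\nu[g]$ in place of policy evaluation. Put $\mathcal G=\prod_h\mathcal G_h$, and define the excess empirical loss
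$$\mathcal E_h(g,V)=\hat{\mathbb E}\big(g(x,a)-r-V(x')\big)^2-\min_{g'\in\mathcal G_h}\hat{\mathbb E}\big(g'(x,a)-r-V(x')\big)^2.$$
Set $\Delta=c(HR\,\mathfrak r_n+H^2\iota^2)$ for a large constant $c$, and $\beta=\zeta^2+2\Delta$.

**Algorithm 1** (parameter $\eta$).

1. For each distribution $\nu$ on $\mathcal G$, apply Lemma 3.2 to its marginals. This gives a policy $\pi^\nu$ and maps $V_h^\nu:\mathcal G_h\to N_h\mathcal V_h$.
2. Define
$$\underline J(\nu)=\min\big\{\mathbb E_{d_1}V_1^\nu[g_1]:\ g\in\mathcal G,\ \ \mathcal E_h(g_h,V_{h+1}^\nu[g_{h+1}])\le\beta\ \text{ for all }h\big\}.$$
3. Return $\pi^\nu$ for some $\nu$ that maximizes $\underline J$ to within $\eta$.

We need Ky Fan's inequality [KF72] in the following form. Let $\mathcal K$ be a nonempty compact convex subset of a Hausdorff topological vector space. If $\varphi:\mathcal K^2\to\mathbb R$ is continuous, and affine in its second argument, then some $\nu^*$ satisfies $\min_{\nu'}\varphi(\nu^*,\nu')\ge\min_\nu\varphi(\nu,\nu)$.

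*Proof of Theorem 4.1.* Assume for now that $\eta,\zeta\le1$. Fix $\pi^\star$, and abbreviate $\mathcal C_h=\mathcal C_h(\pi^\star)$ and $\mathcal C=\mathcal C(\pi^\star)$.

**Concentration.** By (1), with probability $1-\delta$ every empirical square loss is within $\Delta$ of its mean. This holds simultaneously for all $h$, all $g\in\mathcal G_h$, and all $V\in N\mathcal V_{h+1}$ bounded by $2H$. We work on this event, which does not depend on $\pi^\star$.

Let $V=V_{h+1}^\nu[g_{h+1}]$ and $u=r_h+P_hV$. The mean square loss of $g$ is $\|g-u\|_{\mu_h}^2$ plus a term independent of $g$. By Lemma 3.3, $U_hV$ lies in $\mathcal G_h$ and is within $\zeta$ of $u$. Hence $\mathcal E_h(U_hV,V)\le\beta$.

Conversely, suppose that $g_h\in\mathcal G_h$ has $\mathcal E_h(g_h,V)\le2\beta$. Then $\|g_h-u\|^2_{\mu_h}\le3\beta$, so $\|g_h-U_hV\|_{\mu_h}\le3\sqrt\beta$. By Definition 2.3,
$$|\mathbb E^{\pi^\star}(g_h-u)(x_h,a_h)|\le(1+3\mathcal C_h)\sqrt\beta.\tag{3}$$

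**Pessimism.** For every $\nu$, the ideal critic of Lemma 3.3 is feasible in step 2. Therefore
$$\underline J(\nu)\le J(\pi^\nu)+H\zeta.\tag{4}$$

**Existence of a good $\nu$.** Consider the continuous function
$$L(\nu,g)=\mathbb E_{d_1}V_1^\nu[g_1]+\frac{5H}\beta\sum_h\big(\mathcal E_h(g_h,V_{h+1}^\nu[g_{h+1}])-\beta\big)_+.$$
It satisfies $\min_gL(\nu,g)\le\underline J(\nu)$.

Apply (2) with $V_h=V_h^\nu[g_h]$. At each step, either (3) holds or the penalty is at least $5H\ge\|g_h-u\|_\infty$. Thus, for all $\nu$ and $g$,
$$L(\nu,g)\ge J(\pi^\star)+\sum_h\mathbb E^{\pi^\star}\big[V_h^\nu[g_h](x_h)-g_h(x_h,a_h)\big]-(H+3\mathcal C)\sqrt\beta.$$
Let $\varphi(\nu,\nu')=\mathbb E_{g\sim\nu'}L(\nu,g)$. Averaging over $g\sim\nu$ and using item 3 of Lemma 3.2, we obtain
$$\varphi(\nu,\nu)\ge J(\pi^\star)-2H^2\eta-(H+3\mathcal C)\sqrt\beta\quad\text{for every }\nu.$$
The distributions on $\mathcal G$ form a weakly compact convex set. By Ky Fan's inequality, the same lower bound holds for $\min_gL(\nu^*,g)$, and hence for $\underline J(\nu^*)$, for some $\nu^*$. Together with (4), this gives
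$$J(\pi^\star)-J(\hat\pi)\le3H^2\eta+(2H+3\mathcal C)\sqrt\beta.\tag{5}$$

**Parameters.** In the general case, take
$$\tau=\max\{\varepsilon^{1/(2p-1)},\mathfrak r_n^{1/(2p)}\},\qquad \eta=\tau\sqrt{240BH\log A},$$
so that $N=\tau^{-2(p-1)}$. In dimension $d$, take
$$\tau=\max\{\varepsilon^{1/p},\mathfrak r_n^{1/(p+1)}\},\qquad \eta=6BHd^2\tau,$$
so that $N=\tau^{-(p-1)}$. In both cases $\zeta\le2\tau$ and $N\mathfrak r_n\le\tau^2$.

If $\eta>1$, the theorem is trivial. Otherwise $\zeta\le1$ and $\sqrt\beta=O(H\sqrt B\,\tau+H\iota)$, and (5) gives both claims. ∎

### 4.2 A polynomial-time algorithm for kernel classes

We replace the fixed point by a perturbation computed from the data. The critic then becomes a convex program. The actor becomes follow-the-perturbed-leader [KV05], as in [GM24a].

We may assume that there is a single initial state $x_1$. Otherwise, prepend a step with constant features and zero reward that draws from $d_1$, and simulate its data. This increases each of $H$, $p$ and $\mathcal C$ by at most one. It therefore suffices to prove the theorem with exponent $1/(2p-1)$ in this case.

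Let $T=\lceil\eta^{-2}\rceil$, and use the radii of Section 3 with $\Gamma=12T$. For a large constant $c$, set
$$e=c\sqrt A\,\iota^2,\qquad \alpha=8H\sqrt A\,\eta+\zeta+R\sqrt e.$$
The *sample states* at step $h$ are the $n$ successor states in the data from step $h-1$. For $h=1$ they are $n$ copies of $x_1$. Write $\|V\|_n$ for the root mean square of $V$ over them.

Let $\Phi_i$ be the matrix whose $A$ rows are the features at the $i$th sample state. Define
$$\hat{\mathcal G}_h=\{g_\theta:\ \|\theta\|_2\le R_h,\ \|\Phi_i\theta\|_\infty\le2H\text{ for all }i\}\ \supseteq\ \mathcal G_h,$$
$$M_h=\frac I{R_h^2}+\frac1{4H^2An}\sum_i\Phi_i^\top\Phi_i.$$

**Algorithm 2** (parameter $\eta$).

1. For each $h$, maximize $\frac1n\sum_i\log\det(\eta^2I+\Phi_i\Sigma\Phi_i^\top)$ over $\Sigma\succeq0$ with $\langle M_h,\Sigma\rangle\le2$. Let $Z_h\sim\mathcal N(0,\Sigma/\eta^2)$.
2. For $t=1,\dots,T$:
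   - Let $\pi_t$ be greedy at step $h$ for $S_{t,h}=g_{Z_h}+\sum_{s<t}g_{s,h}$. By sampling, estimate its action distributions at all sample states to $\ell_1$ accuracy $\eta$. Call the estimates $\tilde\pi_t$.
   - Let $(g_{t,h})_h$ minimize $g_1(x_1,\tilde\pi_t)$ over $g_h\in\hat{\mathcal G}_h$, subject to
$$\Big\|\hat{\mathbb E}\big[\phi_h(x,a)\big(g_h(x,a)-r-g_{h+1}(x',\tilde\pi_t)\big)\big]\Big\|_{(\hat{\mathbb E}\phi_h\phi_h^\top+eI)^{-1}}\le\alpha\quad\text{for all }h.\tag{6}$$
3. Return the uniform mixture of $\pi_1,\dots,\pi_T$.

Both programs are convex. Projecting onto the span of the $O(nA)$ observed features preserves their feasibility and objective values, so inner products suffice. We analyze the programs as if solved exactly; inverse-polynomial errors affect only constants.

Step 1 is a form of optimal design [KW60]. It has the following guarantee.

**Lemma 4.3.** *Let $S=D+g_{Z_h}$ for a fixed function $D$, and let $g\in\hat{\mathcal G}_h$. Then*
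$$\|V_S^+[g]-V_S^-[g]\|_n\le6H\sqrt A\,\eta,\qquad \|\mathbb E\,g_{Z_h}^\vee\|_n\le3H\sqrt A/\eta,\qquad \mathbb E\|Z_h\|_2\le2R_h/\eta.$$

*Proof.* Put $W_i=\Phi_i\Sigma\Phi_i^\top$. The constraint on $\Sigma$ gives $\frac1n\sum_i\mathrm{tr}\,W_i\le8H^2A$ and $\mathrm{tr}\,\Sigma\le2R_h^2$. These imply the last two bounds.

Write $g=g_\theta$ and $\ell_i=\|\Phi_i\theta\|_{(\eta^2I+W_i)^{-1}}$. The matrix $\theta\theta^\top$ is feasible in step 1, so first-order optimality gives
$$\frac1n\sum_i\ell_i^2\le\frac1n\sum_i\mathrm{tr}\big[(\eta^2I+W_i)^{-1}W_i\big]\le A.$$

We can write $\Phi_i\theta=W_i^{1/2}v+\eta v'$ with $\|v\|_2^2+\|v'\|_2^2=\ell_i^2$. Define $\psi(y)=\max_a(y+\Phi_i\theta)_a-\max_ay_a$ on $\mathbb R^A$. This function is bounded by $2H$ and is 2-Lipschitz in the sup norm.

At the $i$th sample state, the vector of values of $S$ has the law of $Y=D_i+W_i^{1/2}\xi/\eta$, where $D_i$ is fixed and $\xi$ is standard Gaussian. At that state,
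$$V_S^+[g]-V_S^-[g]=\mathbb E\psi(Y)-\mathbb E\psi(Y-W_i^{1/2}v-\eta v').$$
Removing $\eta v'$ costs at most $2\eta\ell_i$. Shifting $\xi$ by $\eta v$ changes its law by at most $\eta\ell_i/2$ in total variation, and so costs at most $2H\eta\ell_i$. The difference therefore lies in $[0,4H\eta\ell_i]$. Taking the root mean square proves the first bound. ∎

*Proof of Theorem 4.2.* Assume that $\eta,\zeta\le1$.

**Concentration.** Let $\mathcal U_h$ be the set of functions $u(x,a)+V(x')+sr$ with $u\in\mathcal F_h$, $V\in\mathcal V_{h+1}$ and $|s|\le1$. By (1) and polarization, with probability $1-\delta/2$,
$$|\hat{\mathbb E}uu'-\mathbb Euu'|\le e\quad\text{for all }h\text{ and all }u,u'\in\mathcal U_h.\tag{7}$$
With polynomially many draws, all estimates $\tilde\pi_t$ are accurate with probability $1-\delta/2$. We work on both events.

Put $\|\theta\|_*^2=\hat{\mathbb E}g_\theta^2+e\|\theta\|_2^2$. By (7), $\|g_\theta\|_{\mu_h}\le\|\theta\|_*$. Constraint (6) says that the residual has empirical inner product at most $\alpha\|\theta\|_*$ with every $g_\theta$.

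Write $V_{t,h}^\pm$ for $V^\pm_{S_{t,h}}$. For $g\in\hat{\mathcal G}_h$, the functions $S_{t,h}$ and $S_{t,h}\pm g$ have expected norm at most $3TR_h$. Hence $V_{t,h}^\pm[g]\in\frac12N_h\mathcal V_h$.

**Critic analysis.** Take any $g_{h+1}\in\hat{\mathcal G}_{h+1}$, and let $V=V_{t,h+1}^-[g_{h+1}]$. We claim that the pair $(U_hV,g_{h+1})$ satisfies (6). Split its residual as
$$\big(U_hV(x,a)-r-V(x')\big)+\big(V(x')-g_{h+1}(x',\tilde\pi_t)\big).$$
By Lemmas 3.1 and 4.3, the second part has empirical norm at most $8H\sqrt A\,\eta$. The first part lies in $R\,\mathcal U_h$, and its conditional mean is at most $\zeta$ in absolute value. By (7), its empirical inner product with $g_\theta$ is at most
$$\zeta\|g_\theta\|_{\mu_h}+Re\|\theta\|_2\le(\zeta+R\sqrt e)\|\theta\|_*.$$
This proves the claim, which has two consequences.

First, the ideal critic of Lemma 3.3 is feasible. Hence $g_{t,1}(x_1,\tilde\pi_t)\le g_1^\circ(x_1,\tilde\pi_t)$, and so
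$$V_{t,1}^-[g_{t,1}](x_1)\le J(\pi_t)+H\zeta+4H\eta.\tag{8}$$

Second, let $V=V_{t,h+1}^-[g_{t,h+1}]$, and write $g_{t,h}-U_hV=g_v$ with $\|v\|_2\le2R$. Subtracting the two instances of (6) gives $\hat{\mathbb E}g_v^2\le2\alpha\|v\|_*$. Thus $\|v\|_*^2\le2\alpha\|v\|_*+4\alpha^2$, which implies $\|v\|_*\le4\alpha$. Therefore
$$|\mathbb E^{\pi^\star}(g_{t,h}-r_h-P_hV)(x_h,a_h)|\le(1+4\mathcal C_h)\alpha.\tag{9}$$

**Actor analysis.** The terms $V_{t,h}^+[g_{t,h}]$ telescope over $t$. Since $Z_h$ has mean zero, for every $x,a$,
$$\sum_tV_{t,h}^+[g_{t,h}](x)=\mathbb ES_{T+1,h}^\vee(x)-\mathbb Eg_{Z_h}^\vee(x)\ge\sum_tg_{t,h}(x,a)-\mathbb Eg_{Z_h}^\vee(x).$$
It follows that $\frac1T\sum_t\big(g_{t,h}(x,a)-V_{t,h}^-[g_{t,h}](x)\big)\le G_h(x)$, where
$$G_h=\frac1T\Big(\mathbb Eg_{Z_h}^\vee+\sum_t\big(V_{t,h}^+[g_{t,h}]-V_{t,h}^-[g_{t,h}]\big)\Big)\in2N_h\mathcal V_h.$$
Lemma 4.3 gives $\|G_h\|_n\le2\alpha$. In particular, $G_1(x_1)\le2\alpha$.

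For $h\ge2$, Jensen's inequality and (7) give $\|P_{h-1}G_h\|_{\mu_{h-1}}\le2\alpha+2N\sqrt e\le4\alpha$. By Assumption 2.1, $P_{h-1}G_h$ is within $\zeta$ of the span of $\mathcal F_{h-1}$. Consequently
$$\mathbb E^{\pi^\star}G_h(x_h)\le(1+5\mathcal C_{h-1})\alpha.\tag{10}$$

**Conclusion.** Apply (2) with $g_h=g_{t,h}$ and $V_h=V_{t,h}^-[g_{t,h}]$, and average over $t$. By (8), (9) and (10),
$$J(\pi^\star)-J(\hat\pi)=O((H+\mathcal C)\alpha).$$
Take $\tau=(\varepsilon+\sqrt e)^{1/(2p-1)}$ and $\eta=\tau\sqrt{72BH}$. The case $\eta>1$ is trivial. Otherwise $N\le\tau^{-2(p-1)}$, so $\zeta\le2\tau\le1$ and $R\sqrt e\le3BH\tau$. Thus $\alpha\le\mathrm{poly}(A,B,H)\,\tau$, which is the claimed bound.

Finally, $N\le e^{-1/2}$ and $T\le2/e$. The number and size of the programs, and the radii in them, are therefore polynomially bounded. ∎

## 5 Lower bounds

The results of this section allow the learner to output any randomized, history-dependent policy. The data are $n$ independent trajectories of $\pi^\star$, so the density ratio of $\pi^\star$ equals one.

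**Theorem 5.1.** *Fix $H\ge2$, $\kappa\in[0,1]$ and $n\ge1$. In each case below there are kernel classes, with $A=2H$, such that every algorithm incurs the stated expected suboptimality on some MDP and policy $\pi^\star$.*

*(a) Given $\varepsilon\in(0,1]$, the dimension is $2H+2$, the inherent Bellman error is at most $\varepsilon$, and Assumption 2.1 holds with $(\kappa,2,\varepsilon)$. The suboptimality is at least $\varepsilon^{1/p}/(400H^{3/2})$.*

*(b) The inherent Bellman error is $0$, and Assumption 2.1 holds with $(\kappa,2,0)$. The suboptimality is at least $(2n)^{-1/(2s_H)}/(400H^{3/2})$.*

There is no conflict with the upper bound of [GM24a]. In (a), the inherent Bellman error is measured over the Euclidean ball, which is much smaller than the set of all bounded linear functions. In (b), the dimension exceeds $n$.

### 5.1 Construction of the family

For $t\in(0,1]$ to be chosen, set
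$$K=2H,\qquad b=\frac1{4\sqrt H},\qquad q=\frac{bt}2,\qquad w_h=(2q)^{s_{H-h+1}},\qquad c_h=\sqrt{1-\frac h{2H}}.$$
Then $w_H=2q$, $w_h=2q\,w_{h+1}^\kappa$, and $w_h\le b$.

**States.** The actions are $[K]$, and the initial state is uniform on $\mathcal X_1=[2n]$. Each later layer has a *logged* state $\bar k$ and an *unlogged* state $k$ for every $k\in[K]$.

An instance is specified by an action $o(x)$ for each $x\in\mathcal X_1$ and by indices $j_2,\dots,j_H\in[K]$. At step 1, let $y(x,a)=\mathbf 1\{a\ne o(x)\}$. At the states $k$ and $\bar k$, let $y=\mathbf 1\{a\ne k\}$.

**Feature vectors.** Let $e_1,\dots,e_K$ be the standard basis and $\bar e$ its average. For $h\ge2$, define
$$z(k,a)=e_a-\bar e,\qquad z(\bar k,a)=e_a-e_k,\qquad \phi_h=(c_h,\ bz,\ w_hy)\in\mathbb R^{K+2}.$$
In case (a), let $\phi_1=(1,0,\dots,0)$. In case (b), let $\phi_1(x,a)=(c_1,\ b\,e_{x,a})$, with a separate basis vector for each pair $(x,a)$. All features have norm at most one, and none depends on the instance.

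**Transitions and rewards.** If $y=0$, the next state is a uniform logged state. If $y=1$ at step $h$, the next state is unlogged: it is $j_{h+1}$ with probability $q$, and is otherwise drawn uniformly from $[K]$. The rewards are $r_1=0$ and
$$r_h=-2b^2z_{j_h}-2b^2q\,y\,\mathbf 1\{h=H\}\qquad(h\ge2).$$

The policy $\pi^\star$ always plays the action with $y=0$. After step 1 it visits only logged states, and all of its rewards are zero. Thus $J(\pi^\star)=0$, and the law of the data does not depend on $j_2,\dots,j_H$.

**Lemma 5.2.** *Take $t=\varepsilon^{1/p}$ in case (a), and $t=(2n)^{-1/(2s_H)}$ in case (b). Then every instance satisfies the structural claims of Theorem 5.1.*

*Proof.* For a function $V$ on layer $h+1$, let $\bar V$ be its average over logged states. Then $P_hV=\bar V+y\,D(V)$ for a linear functional $D$.

First let $V=f^\vee$, where $f\in\mathcal F_{h+1}$ has parameter $(\theta_0,\theta_z,\theta_y)$. The differences $V(k)-V(\bar k)=b\langle\theta_z,e_k-\bar e\rangle$ sum to zero over $k$. Hence
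$$D(V)=q\Big(V(j_{h+1})-\frac1K\sum_kV(k)\Big).$$
The features of two unlogged states differ only in the last coordinate, so $|V(k)-V(k')|\le w_{h+1}|\theta_y|$. Therefore
$$|D(f^\vee)|\le qw_{h+1}|\theta_y|\le w_h|\theta_y|/2.\tag{11}$$
By linearity, the formula for $D$ extends to every $V\in\mathcal V_{h+1}$, and
$$|D(V)|\le q\min\{w_{h+1},2\|V\|_\infty\}\le w_h\|V\|_\infty^{1-\kappa}.\tag{12}$$

*Step $H$.* The reward has parameter $(0,-2be_{j_H},-b^2)$, whose norm is at most one.

*Steps $2\le h<H$.* The reward has parameter $(0,-2be_{j_h},0)$, and $P_hV$ has parameter $(\bar V/c_h,\,0,\,D(V)/w_h)$. By (12) and $c_h^2\ge1/2$, the latter has norm at most $2\|V\|_\infty^{1-\kappa}$. This verifies Assumption 2.1 at these steps.

For exact completeness, weighted Cauchy–Schwarz gives
$$\|f\|_\infty^2\le(c_{h+1}^2+2b^2+2w_{h+1}^2)\big(\theta_0^2+\|\theta_z\|_2^2+\tfrac12\theta_y^2\big)\le c_h^2(1-4b^2)\big(1-\tfrac12\theta_y^2\big),$$
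where we used $c_{h+1}^2=c_h^2-8b^2$. Together with (11), this bounds the squared norm of the parameter of $r_h+P_hf^\vee$ by
$$(1-4b^2)\big(1-\tfrac12\theta_y^2\big)+4b^2+\tfrac14\theta_y^2\le1.$$

*Step 1, case (a).* The constant $\bar V$ has norm at most $\|V\|_\infty$. It approximates $P_1V$ to within $qw_2\le(2q)^p\le\varepsilon$.

*Step 1, case (b).* Write $P_1V=(\bar V+D(V))-D(V)\,\mathbf 1\{a=o(x)\}$. The constant term is an average of values of $V$. The second term has a parameter of norm $|D(V)|\sqrt{2n}/b$. This is at most $|D(V)|/w_1$, because $w_1\le b/\sqrt{2n}$. Both calculations for the intermediate steps now apply. ∎

### 5.2 Proof of Theorem 5.1

Draw all $o(x)$ and $j_h$ independently and uniformly. We bound the average return of the learner's policy.

Before the policy reaches step $h$, the index $j_h$ is uniform and independent of the data and the history. If $x_h$ is logged, $j_h$ remains uniform. The coordinates of $z$ sum to zero, so $z_{j_h}$ then has conditional mean zero.

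If $x_h$ is an unlogged state $k_h$, the posterior of $j_h$ is $(1-q)\,\mathrm{Unif}+q\,\delta_{k_h}$. The conditional mean of $z_{j_h}$ is then $q(\mathbf 1\{a_h=k_h\}-1/K)$. Therefore
$$\mathbb EJ(\hat\pi)=2b^2q\;\mathbb E\Big[\sum_{h:\,x_h\text{ unlogged}}\Big(\frac1K-\mathbf 1\{a_h=k_h\}\Big)-y(x_H,a_H)\Big].$$

If no unlogged state is visited, the bracket is nonpositive. Otherwise, consider the last step $h$ at which the state is unlogged. Either $a_h=k_h$, or $h=H$ and $y(x_H,a_H)=1$. In both cases the bracket is at most $H/K-1=-1/2$.

With probability at least $1/2$, the initial state does not occur in the data. The learner then misses $o(x)$ with probability $1-1/K\ge3/4$, and enters an unlogged state. Hence
$$\mathbb E[J(\pi^\star)-J(\hat\pi)]\ge\frac38b^2q=\frac{3t}{1024H^{3/2}}\ge\frac t{400H^{3/2}}.$$
Some instance attains this bound, and Lemma 5.2 completes the proof. ∎

### 5.3 Optimal comparators, symmetry, and the number of actions

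The comparator in Theorem 5.1 is not optimal. A second construction covers optimal comparators.

**Theorem 5.3.** *In each case below there are classes and a family of MDPs with inherent Bellman error $0$ and $\mathfrak r_m\le3/\sqrt m$ for all $m$. Given $n$ trajectories of an optimal policy, every algorithm has expected suboptimality at least $1/33$ on some member of the family.*

*(a) The classes are balls, $H\ge2$, $A=2H$ and $n\le2^H$.*

*(b) The classes are convex, $H=A=2$, and $n$ is arbitrary.*

*(c) The classes are balls, $H=2$, $n$ is arbitrary, and $\log A=O(n)$.*

*Proof.* We choose a number of coordinates $L$, a family $\mathcal S$ of subsets of $[L]$, a parameter set $\Theta\subset\mathbb R^L$, and a ratio $\lambda$ as follows.

| Case | $L$ | $\mathcal S$ | $\Theta$ | $\lambda$ |
|---|---|---|---|---|
| (a) | $6H$ | $\{\emptyset,[L]\}$ | unit $\ell_1$ ball | $2/3$ |
| (b) | $3n$ | $\{\emptyset\}$ | nonpositive part of that ball | $2/(3n)$ |
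| (c) | $3n$ | all subsets | unit $\ell_1$ ball | $2/(3n)$ |

**The MDPs.** The actions are pairs $(l,S)\in[H]\times\mathcal S$. The initial state is uniform on $[2n]$. Each later layer has a safe state $\bot$ and trap states $\mathbf t\in[L]^H$. Let $y(x,(l,S))\in\{0,1\}^L$ be the indicator of $S$ at $\bot$, and the indicator of $S\cup\{t_{l'}:l'\ne l\}$ at $\mathbf t$.

An instance consists of actions $o(x)$ and coordinates $i_2,\dots,i_H\in[L]$. An action *fails* at step 1 if it differs from $o(x)$, and at step $h\ge2$ if $y_{i_h}=1$.

An action that does not fail leads to $\bot$. A failure at step $h<H$ leads to a random trap state. One uniformly chosen position of that state holds $i_{h+1}$, and the other positions hold independent uniform *decoys*. The only reward is $-1/3$ for failing at step $H$. The policy that plays $o(x)$ and then $(1,\emptyset)$ has value $0$, so it is optimal.

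**The classes.** Put $w_h=\lambda^{H-h}/3$. For $h\ge2$, let
$$\mathcal F_h=\Big\{v+w_h\langle\theta,y\rangle:\ v\in\mathbb R,\ |v|\le\sum_{k>h}w_k,\ \theta\in\Theta\Big\}.$$
Define $\mathcal F_1$ in the same way, replacing $w_1\langle\theta,y\rangle$ by an arbitrary function bounded by $w_1$. All functions are bounded by $\sum_kw_k\le1$.

In all cases $w_1\le n^{-1/2}$. The data are supported on $2n$ pairs at step 1, and on one pair at each later step. Thus $\mathfrak r_m\le m^{-1/2}+w_1\sqrt{2n/m}\le3/\sqrt m$.

**Completeness.** Fix $\theta\in\Theta$ and write $i=i_{h+1}$. Let $M(U)=\max_{S\in\mathcal S}\sum_{k\in S\cup U}\theta_k$.

At $\bot$, the maximum of $\langle\theta,y\rangle$ is $M(\emptyset)$. At a trap state, it differs from $\max\{M(\emptyset),M(\{i\})\}$ by at most the sum of $|\theta_k|$ over the decoys. That sum has mean at most $H/L$. Hence failing changes the expected maximum by at most
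$$\big(M(\{i\})-M(\emptyset)\big)_++H/L.$$
The first term vanishes in (b) because $\theta_i\le0$. It vanishes in (c) because $\mathcal S$ contains every subset. In (a), it can be positive only if $\theta_i>0$. Then $\sum_k\theta_k\ge2\theta_i-1$, so the term is at most $\theta_i-\max\{0,2\theta_i-1\}\le1/2$.

In every case the change is at most $\lambda$. For $h<H$, the backup of any $f\in\mathcal F_{h+1}$ therefore has the form $v+D\cdot\mathbf 1\{\text{fail}\}$, with $|v|\le\sum_{k>h}w_k$ and $|D|\le\lambda w_{h+1}=w_h$. This lies in $\mathcal F_h$. Also $r_H=w_H\langle-e_{i_H},y\rangle\in\mathcal F_H$.

**The loss.** Draw the instance uniformly. As before, the learner fails at step 1 with probability at least $1/4$. At a trap state, the position that holds $i_h$ is uniform given the data, the history and the state. Any other choice of $l$ fails, so the learner fails again with probability at least $1-1/H$. Its expected loss is at least
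$$\frac1{12}\Big(1-\frac1H\Big)^{H-1}\ge\frac1{33}.\qquad∎$$

## 6 Discounted MDPs

Fix a discount factor $\gamma\in(0,1)$; constants in this section may depend on it. There is now one ball $\mathcal F$, and inherent Bellman error refers to the map $f\mapsto r+\gamma Pf^\vee$. The data are $n$ independent transitions from a distribution $\mu$. The normalized discounted occupancy of $\pi^\star$ has density at most $C$ with respect to $\mu$. Nonstationary output policies are allowed.

**Corollary 6.1.** *Let $\varepsilon'=\varepsilon+\mathfrak r_n+\sqrt{\log(2/\delta)/n}$, and suppose that $\varepsilon'<1$. With probability $1-\delta$, one can achieve suboptimality*
$$\mathrm{poly}(\log A)\,\sqrt C\,\exp\big(-\Omega(\sqrt{\log(1/\varepsilon')})\big).$$
*Conversely, with $C=1$, every algorithm has worst-case suboptimality at least:*

- *$\exp(-O(\sqrt{\log(1/\varepsilon)}))$ for small $\varepsilon$ and any $n$, with dimension and number of actions $O(\log(1/\varepsilon))$;*
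- *$\exp(-O(\sqrt{\log n}))$ for $\varepsilon=0$ and large $n$, with $A$ and $\sqrt n\,\mathfrak r_n$ polylogarithmic in $n$.*

*Proof.* For the upper bound, form an $H$-step problem with rewards $\gamma^{h-1}r$ and classes $\gamma^{h-1}\mathcal F$, using the same data at every step. Its inherent Bellman error is at most $\varepsilon$, and $\mathcal C_h^2\le C\gamma^{-H}/(1-\gamma)$. Truncation costs $O(\gamma^H)$. Lemma 2.2 and Theorem 4.1 bound the total suboptimality by
$$O(\gamma^H)+\mathrm{poly}(H,\log A)\,\sqrt C\,\gamma^{-H/2}(\varepsilon')^{1/(2H)}.$$
Take $H=\lfloor\frac12\sqrt{\log(1/\varepsilon')/\log(1/\gamma)}\rfloor$, so that $(\varepsilon')^{1/(2H)}\le\gamma^{2H}$. The claim follows, and it is trivial if $H<2$.

For the lower bounds, take the instances of Theorem 5.1 with $\kappa=1$. Join their layers into one state space, and add an absorbing state with reward zero. Multiply $r_h$ and $\mathcal F_h$ by $\gamma^{H-h}$. Let $\mathcal F$ be the product of the scaled classes, extended by zero at the absorbing state.

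The inherent Bellman error does not increase, and each return is multiplied by $\gamma^{H-1}$. A sample from the discounted occupancy of $\pi^\star$ can be simulated from one trajectory. The suboptimality is therefore at least $\gamma^Ht/(400H^{3/2})$, with $t=\varepsilon^{1/H}$ in case (a) and $t=(2n)^{-1/(2H)}$ in case (b).

In case (a) the dimension is $O(H^2)$, and we take $H=\lceil\sqrt{\log(1/\varepsilon)}\,\rceil$. In case (b) we have $\mathfrak r_n\le\mathrm{poly}(H)/\sqrt n$, and we take $H=\lceil\sqrt{\log n}\,\rceil$. ∎
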